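# FedPOLL: The Minimax Rate of Nonconvex Federated Learning for a Given Law of Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for Federated Learning (FL) under general client participation are usually stated in terms of delays. We show that delays do not determine the optimal rate, and we identify a quantity that does. To each participation law we attach a *polling clock*, which records how accurately the active clients allow the server to estimate a population mean. For smooth nonconvex objectives with heterogeneous data and stochastic gradients, this clock gives the minimax rate up to logarithmic factors for every law with polylogarithmic memory. The law may vary arbitrarily in time and correlate the clients arbitrarily. A new method, FedPOLL, attains the rate with stateless clients. The lower bound holds for all randomized algorithms with local updates. We also give the clock in closed form for independent clients, and we exhibit patterns whose delays agree but whose optimal rates differ polynomially.

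## 1 Introduction

In federated learning, a server trains a model on data held by $N$ clients (McMahan et al., 2017). Two features make this difficult. **Client participation** is partial, uneven and often correlated. **Data heterogeneity** means that the clients who are present need not represent those who are absent.

You and Pu (2025) address both with the FedSUM family. Let $\tau_{\max}$ and $\tau_{\rm avg}$ be the maximum and the average, over rounds, of the longest current absence of a client. After $T$ rounds with $K$ gradients per active client, FedSUM has mean squared gradient norm
$$
\mathcal O\Big(\sqrt{\tfrac{(1+\tau_{\rm avg})L\sigma^2\Delta_f}{NKT}}+\tfrac{\tau_{\max}(L\Delta_f+F_0)}{T}\Big),\tag{1}
$$
in the notation of Section 1.3. Random participation is handled by averaging (1). As a result, uniform sampling, cyclic schedules and correlated groups receive essentially the same guarantee.

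This leaves open a basic question: *given a participation law, what is the best rate that any algorithm can achieve, and which property of the law determines it?*

### 1.1 Main Results and Contributions

- **The minimax rate, law by law.** From a mean-estimation problem that involves no objective function, we define a number $\varepsilon_\star$. The minimax error $\mathcal E_T$ of every law with memory $m$ satisfies
$$
\frac{c\,\varepsilon_\star}{(1+m)\log T}\le\mathcal E_T\le C\,(m+\log^2T)\,\varepsilon_\star .
$$
Independent rounds have $m=0$, however their laws vary. Independent, rapidly mixing on/off clients have logarithmic $m$.
- **The FedPOLL algorithm.** The upper bound is attained without local updates or client memory. The lower bound permits both, and even lets the algorithm see the realized participation sequence in advance.
- **Explicit rates.** For independent clients with arbitrary time-varying probabilities, we solve the estimation problem up to a constant. For correlated i.i.d. rounds, we bound the rate using only pairwise inclusion probabilities. In several standard patterns, the second term of (1) can be improved by a factor as large as $\sqrt N$ (Table 1).

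### 1.2 Related Works

**Client participation patterns in FL.** Upper bounds are known for general availability sequences (Gu et al., 2021; Wang and Ji, 2022; You and Pu, 2025), cyclic groups (Cho et al., 2023), time-varying probabilities (Xiang et al., 2024) and Markov availability (Rodio et al., 2023). Variance reduction with general sampling distributions is analyzed by Horváth and Richtárik (2019) and Tyurin et al. (2022). These works do not determine the optimal rate of each law.

**Lower bounds in FL and finite-sum optimization.** Tyurin (2024) obtains tight bounds for zero-respecting methods under arbitrary prescribed computation dynamics. Even (2023) gives a lower bound for Markov sampling. Both require only the average objective to be $L$-smooth, so their hard instances need not satisfy our assumptions.

For individually smooth components, Peng et al. (2026) prove that the factor $\sqrt N$ of SPIDER and PAGE (Fang et al., 2018; Li et al., 2021) is optimal when the algorithm chooses the components. Our hard instance uses their gated chain of weakly hidden directions, which builds on Carmon et al. (2020). As in Arjevani et al. (2023), we concentrate the noise on the current link. The new steps are to derive each link from the participation law by convex duality and to vary the scale from link to link.

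**Estimation and algorithm design.** Worst-case linear estimation of a mean under a known sampling law is studied by Chen et al. (2020) and Brown-Cohen (2021). Our polling risk is their semidefinite relaxation with an added noise term. The dyadic estimator in FedPOLL follows the binary counter of Dwork et al. (2010), which Arora et al. (2023) combined with SPIDER.

### 1.3 Problem Setup

Let $\mathcal N=\{1,\dots,N\}$ and $N,K,T\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line. We minimize
$$
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E_\xi F_i(x;\xi),
$$
starting from $x^{(0)}=0$. Put $\Delta_f=f(0)-\inf f$ and $F_0=\frac1N\sum_i\|\nabla f_i(0)\|^2$.

**Assumption 1.1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 1.2 (Bounded Variance).** For all $i$ and $x$, the vector $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

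The active sets $\mathcal S_0,\dots,\mathcal S_{T-1}\subseteq\mathcal N$ have a known joint law. They are independent of the gradient samples and of the algorithm's random seed. In round $t$, the server sends arbitrary messages to the clients in $\mathcal S_t$. Each of them computes at most $K$ stochastic gradients, at adaptively chosen points and with fresh samples, and returns an arbitrary message. Inactive clients compute no gradients.

After $T$ rounds the server outputs $\hat x$. For $\Lambda>0$, the **minimax error** is
$$
\mathcal E_T=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat x)\|^2 .
$$
The supremum is over instances of any finite dimension that satisfy both assumptions and $L\Delta_f+F_0\le\Lambda$.

## 2 General Client Participation in FL

### 2.1 Participation Patterns

The **memory** of a law is the least integer $m\ge0$ with the following property. For every $t$ and every history $(\mathcal S_0,\dots,\mathcal S_{t-1})$ of positive probability, the conditional law of $(\mathcal S_{t+m},\dots,\mathcal S_{T-1})$ lies between $1/2$ and $2$ times its unconditional law. Independent rounds, including all deterministic sequences, have $m=0$.

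We use four running examples.

**Case A: Uniform Sampling.** Each round independently draws a uniform set of $S$ clients.

**Case B: Independent Clients.** The clients follow independent availability processes. For example, client $i$ may be active in round $t$ with probability $p_i^t\in[0,1]$, independently over rounds.

The clients may also follow stationary on/off Markov chains, with absolute spectral gaps at least $g$ and stationary probabilities at least $p$. Then each $t$-step transition density is within $(1-g)^t/p$ of one, so $m=\mathcal O(g^{-1}\log(N/p))$.

**Case C: Cyclic Groups.** The clients form $G$ equal groups, which take turns. Each round draws $S\le N/G$ clients uniformly from the current group. Taking $G=N/S$ gives deterministic cyclic participation.

**Case D: Random Groups.** This is Case C with the group drawn uniformly and independently in each round.

### 2.2 The Polling Risk and the Polling Clock

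A **population** is a tuple $a=(a_1,\dots,a_N)$ of vectors of norm at most one in a Euclidean space. Its mean is $\bar a$.

The **reports** of an interval of rounds $I$ are the pairs $o=(i,t)$ with $t\in I$ and $i\in\mathcal S_t$. We write $a_o=a_i$. A **rule** assigns real weights $w=(w_o)$ to the reports, as a function of $(\mathcal S_t)_{t\in I}$ alone. For $\lambda\ge0$, the **polling risk** is
$$
\mathcal R_\lambda(I)=\inf_{\text{rules }w}\ \sup_a\ \mathbb E\Big[\Big\|\sum_ow_oa_o-\bar a\Big\|^2+\lambda\|w\|^2\Big].\tag{2}
$$
It is the worst-case error of the best linear estimate of $\bar a$ when each report carries noise of variance $\lambda$.

For $\rho\ge0$, the **reach** of $I$ is
$$
s_\rho(I)=\sup\{s\ge1:\ s^2\,\mathcal R_{\rho/s^2}(I)\le1\}\in[1,\infty].
$$
The value $s=1$ always qualifies, by taking $w=0$. The quantity $s^2\mathcal R_{\rho/s^2}(I)$ is nondecreasing in $s$ and $\rho$, and nonincreasing in $I$.

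Give a single round the price $1$, and a longer interval $I$ the price $s_\rho(I)$. The **polling clock** $H_\rho(t)$ is the least total price of a partition of $[0,t)$ into intervals. Finally, define
$$
\varepsilon_\star=\inf\big\{\varepsilon>0:\ \varepsilon\,H_{\sigma^2/(K\varepsilon)}(T)\ge\Lambda\big\}.\tag{3}
$$
The left side of this inequality increases with $\varepsilon$. Also $1\le H_\rho(T)\le T$. With exact gradients, $\varepsilon_\star=\Lambda/H_0(T)$.

**Remark 2.1 (Intuition Behind the Clock).** Over $s$ steps of length $\sqrt\varepsilon/L$, each local gradient changes by at most $s\sqrt\varepsilon$. An interval of reach $s$ measures the mean change with squared error about $\varepsilon$. Conversely, an instance can stall any algorithm during that interval by spending about $s\varepsilon/L$ of its initial gap. The clock is the cheapest way to stall the whole run.

## 3 The FedPOLL Algorithm

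### 3.1 A Single Poll

A **poll of reach $s\ge1$** first lets $m$ rounds pass. It then collects reports over the shortest interval $I$ during which $H_\rho$ increases by more than $s$. Lemma A.1 shows that $s_\rho(I)>s$. Hence there is a rule on $I$ such that
$$
s^2\,\mathbb E\Big\|\sum_ow_oa_o-\bar a\Big\|^2+\rho\,\mathbb E\|w\|^2\le2\quad\text{for every population }a.\tag{4}
$$
Each active client returns an estimate of the requested vector, using $\lfloor K/2\rfloor$ samples for each gradient involved. The poll outputs the sum of these estimates with weights $w$. The intervals and rules depend only on the law and the problem parameters.

### 3.2 FedPOLL: Dyadic Polling of Gradient Differences

FedPOLL uses short polls for nearby iterates and long polls for distant ones. Each gradient estimate is a sum of logarithmically many polls.

**Algorithm 1: FedPOLL**

1. **Input:** $\varepsilon=2\varepsilon_\star$, $\rho=\sigma^2/(K\varepsilon)$, $H=H_\rho(T)$, $\ell=\lceil\log_2T\rceil$ and $M=\lfloor H/(12\ell^2+2m)\rfloor$. If $M=0$, output $x^{(0)}$.
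2. **For** $k=0,\dots,M-1$:
   - If $k=0$, let $y^{(0)}$ be a poll of $\nabla f_i(x^{(0)})$ of reach $H/4$, with weights trimmed as in Lemma B.1.
   - If $k\ge1$, let $2^j$ be the largest power of two dividing $k$, and put $k'=k-2^j$. Poll $\nabla f_i(x^{(k)})-\nabla f_i(x^{(k')})$ with reach $3\ell\,2^j$. Add the result to $y^{(k')}$ to obtain $y^{(k)}$.
   - Set $x^{(k+1)}=x^{(k)}-y^{(k)}/(2L)$.
3. **Output** a uniformly random point among $x^{(0)},\dots,x^{(M-1)}$.

## 4 Convergence Results

**Theorem 4.1.** For every participation law, with memory $m$,
$$
\frac{c\,\varepsilon_\star}{(1+m)\log T}\ \le\ \mathcal E_T\ \le\ C\,(m+\log^2T)\,\varepsilon_\star .
$$
FedPOLL attains the upper bound. The lower bound also holds for algorithms that are given $\mathcal S_0,\dots,\mathcal S_{T-1}$ in advance.

Thus, for polylogarithmic memory, local updates, client state and nonlinear aggregation together improve the worst-case rate by at most logarithmic factors.

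We next evaluate the polling risk. Let $n_i$ be the number of reports of client $i$ in $I$. With the convention $0/0=0$, put
$$
\pi_i=\mathbb E\frac{n_i}{n_i+\lambda},\qquad
\Phi_\lambda(I)=\frac1{N^2}\min_{B\subseteq\mathcal N}\Big[|B|^2+\sum_{i\notin B}\frac{1-\pi_i}{\pi_i}\Big].
$$
The minimum is found by sorting the $\pi_i$. Let $\varepsilon_\star^\Phi$ be defined by (3), with $\Phi$ in place of $\mathcal R$.

**Theorem 4.2.** Every law satisfies $\mathcal R_\lambda(I)\ge\Phi_\lambda(I)/32$ and $\varepsilon_\star\ge\varepsilon_\star^\Phi/32$. Suppose in addition that one of the following holds:

- (a) The clients are independent.
- (b) The rounds are independent, and within each round the indicators of any two distinct clients have nonpositive covariance.

Then $\mathcal R_\lambda(I)\le2\Phi_\lambda(I)$ and $\varepsilon_\star\le2\varepsilon_\star^\Phi$.

This covers Cases A, B and C at every horizon. It also shows that, once each client's own availability process is fixed, independence between clients minimizes $\varepsilon_\star$ up to a constant.

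For i.i.d. rounds, write $p_i=\mathbb P(i\in\mathcal S_t)>0$ and $p_{ij}=\mathbb P(i,j\in\mathcal S_t)$. Order the marginals as $p_{(1)}\le\dots\le p_{(N)}$, and define
$$
\tau_{\rm col}=\frac1N\sqrt{\sum_{i,j}\Big(\frac{p_{ij}}{p_ip_j}\Big)^2},\qquad
\tau_{\rm ind}=1+\frac1N\sqrt{\sum_i\frac1{p_i^2}},\qquad
\tau_{\rm var}=\max_k\frac{(k/N)^2}{p_{(k)}} .
$$

**Theorem 4.3.** For i.i.d. rounds with arbitrary correlation between clients,
$$
\varepsilon_\star\le C\Big(\sqrt{\frac{\tau_{\rm var}\Lambda\sigma^2}{NKT}}+\frac{\tau_{\rm col}\Lambda}T\Big).
$$
If $T\ge T_0:=1/p_{(1)}+N\tau_{\rm var}\sigma^2/(K\Lambda)$, then also
$$
\varepsilon_\star\ge c\Big(\sqrt{\frac{\tau_{\rm var}\Lambda\sigma^2}{NKT}}+\frac{\tau_{\rm ind}\Lambda}{T\sqrt{\log N}}\Big).
$$

When $p_{ij}\le p_ip_j$ for $i\ne j$, we have $\tau_{\rm col}\le\tau_{\rm ind}$, so the bounds match up to $\sqrt{\log N}$.

**Corollary 4.4.** For the patterns in Table 1 and $T\ge T_0$,
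$$
\mathcal E_T=\tilde\Theta\Big(\sqrt{\frac{\tau_1\Lambda\sigma^2}{NKT}}+\frac{\tau_2\Lambda}T\Big),
$$
where $\tilde\Theta$ hides logarithms of $N$ and $T$. In Case C, $T_0$ is taken to be that of Case D.

**Table 1.** Minimax coefficients, compared with the delay that enters both terms of (1), up to logarithms.

| Pattern | Delay in (1) | Minimax $\tau_1$ | Minimax $\tau_2$ |
|---|---|---|---|
| A: uniform sampling | $N/S$ | $N/S$ | $1+\sqrt N/S$ |
| B: i.i.d. rounds, probabilities $p_i$ | $1/p_{(1)}$ | $\tau_{\rm var}$ | $\tau_{\rm ind}$ |
| C: cyclic groups | $N/S$ | $N/S$ | $G+\sqrt N/S$ |
| D: random groups | $N/S$ | $N/S$ | $\sqrt G+\sqrt N/S$ |

**Remark 4.1.** Cases A, C and D have the same delays up to logarithms, but different optimal rates. FedSUM is optimal up to logarithms for deterministic cyclic participation.

In Case B both terms of (1) can be loose. If one client has probability $1/N$ and the others are always active, the delay is of order $N$, while $\tau_1$ and $\tau_2$ are constant.

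## 5 Conclusion

For participation laws with short memory, nonconvex federated optimization is as hard as repeated estimation of a population mean, and the polling clock gives the rate of conversion.

The result has three limits. First, logarithmic gaps remain. Second, FedPOLL uses the law, and for general correlations we make no claim about the cost of computing its rules. Third, for long memory, such as reshuffling between epochs, the two sides of Theorem 4.1 are polynomially apart.

---

# Appendix

Appendix A collects two preliminary facts. Appendices B and C prove the upper and lower bounds of Theorem 4.1. Appendix D proves the explicit rates.

## A Notations and Preliminary Results

For weights $w$, let $\bar w_i=\sum_tw_{(i,t)}$ be the total weight of client $i$. For a population $a$, define the random variable
$$
r_\lambda(a;I)=\min_w\Big\{\Big\|\sum_ow_oa_o-\bar a\Big\|^2+\lambda\|w\|^2\Big\}.
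$$
Here the weights may depend on $a$.

**Lemma A.1.** Let $H$ be the clock of any price function that equals one on single rounds and is nondecreasing under inclusion. Then $0\le H(t+1)-H(t)\le1$, and $H(t')-H(t)$ is at most the price of $[t,t')$.

Consequently, for $s\ge1$, the shortest interval starting at $t$ over which $H$ increases by more than $s$ has at least two rounds and price above $s$. The increase over it is at most $s+1$.

*Proof.* Truncating a partition does not raise its price. Appending $[t,t')$ to an optimal partition of $[0,t)$ gives the upper bounds. ∎

**Lemma A.2.** $\mathcal R_\lambda(I)=\sup_a\mathbb E\,r_\lambda(a;I)$.

*Proof.* The objective in (2) depends on $a$ only through its Gram matrix $\Gamma$, and is affine in $\Gamma$. These matrices form the compact convex set $\{\Gamma\succeq0:\Gamma_{ii}\le1\}$. The objective is convex and continuous on the finite-dimensional space of rules. The minimax theorem for continuous convex–concave functions with one compact domain (Sion, 1958) exchanges the infimum and supremum. For fixed $a$, the infimum is then taken separately for each realization. ∎

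## B Convergence Analysis for FedPOLL

The initial gradients are bounded only in mean square, so the first poll needs an adjustment.

**Lemma B.1.** Suppose a rule satisfies (4). There is a fixed set of clients such that, after their weights are set to zero, all vectors $g_1,\dots,g_N$ satisfy
$$
\mathbb E\Big\|\sum_ow_og_o-\bar g\Big\|^2\le\frac6s\cdot\frac1N\sum_i\|g_i\|^2 .
$$

*Proof.* Let $W_{ij}=\mathbb E(\bar w_i-\frac1N)(\bar w_j-\frac1N)$. By (4), $\langle W,\Gamma\rangle\le2/s^2$ whenever $\Gamma\succeq0$ and $\Gamma_{ii}\le1$. This semidefinite program is strictly feasible. By duality there are $d_i\ge0$ with $W\preceq\operatorname{diag}(d)$ and $\sum_id_i\le2/s^2$.

Remove $B=\{i:d_i>1/(sN)\}$, which has at most $2N/s$ elements. The mean squared error is then at most
$$
2\sum_{i\notin B}d_i\|g_i\|^2+2\Big\|\frac1N\sum_{i\in B}g_i\Big\|^2\le\Big(\frac2s+\frac{2|B|}N\Big)\frac1N\sum_i\|g_i\|^2 .\qquad∎
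$$

**Lemma B.2.** If $M\ge1$, FedPOLL finishes within $T$ rounds, and
$$
\sum_{n<M}\mathbb E\|y^{(n)}-\nabla f(x^{(n)})\|^2\le\frac13\sum_{n<M}\mathbb E\|y^{(n)}\|^2+72M\Big(\frac{F_0}H+(\ell+1)\varepsilon\Big).
$$

*Proof.* Call $j$ the level of $k\ge1$ if $2^j$ is the largest power of two dividing $k$. Since $M\le T$, there are at most $\ell$ levels, and level $j$ has at most $M/2^j$ indices.

By Lemma A.1, a poll of reach $s$ uses at most $m+2s$ units of the clock. The total is at most $mM+H/2+6\ell^2M\le H$, so every poll finishes.

Write the error of poll $k$ as $D_k+\Xi_k$, where $D_k$ is the error with exact reports and $\Xi_k$ is the weighted gradient noise. Because $m$ rounds were skipped, the conditional law of the poll's active sets given all earlier polls is at most twice their unconditional law. So (4) holds conditionally with $4$ in place of $2$.

*Sampling error.* For $k$ of level $j$, the polled vectors are determined by earlier polls and have norm at most $L\|x^{(k)}-x^{(k')}\|$. Therefore
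$$
\mathbb E\|D_k\|^2\le\frac{4L^2\,\mathbb E\|x^{(k)}-x^{(k')}\|^2}{9\ell^24^j}\le\frac1{9\ell^22^j}\sum_{n=k'}^{k-1}\mathbb E\|y^{(n)}\|^2 .
$$
Lemma B.1 gives $\mathbb E\|D_0\|^2\le24F_0/H$.

*Noise.* Each report has variance at most $6\sigma^2/K=6\varepsilon\rho$, so $\mathbb E\|\Xi_k\|^2\le24\varepsilon$. Given the participation sequence, the $\Xi_k$ are martingale differences.

*Summation.* Let $P(n)$ be the set of nonzero terms of $n,n',n'',\dots$. Then $|P(n)|\le\ell$, and
$$
y^{(n)}-\nabla f(x^{(n)})=D_0+\sum_{k\in P(n)}D_k+\sum_{k\in P(n)\cup\{0\}}\Xi_k .
$$
An index of level $j$ belongs to at most $2^j$ sets $P(n)$. The intervals $[k',k)$ of one level are disjoint. Hence
$$
\sum_{n<M}\mathbb E\Big\|\sum_{k\in P(n)}D_k\Big\|^2\le\ell\sum_{j<\ell}\ \sum_{k\text{ of level }j}2^j\,\mathbb E\|D_k\|^2\le\frac19\sum_{n<M}\mathbb E\|y^{(n)}\|^2 .
$$
The noise sum has second moment at most $24(\ell+1)\varepsilon$. Combining the three terms costs a factor of three and gives the claim. ∎

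**Proof of the upper bound in Theorem 4.1.** Since $\varepsilon>\varepsilon_\star$, we have $\Lambda\le\varepsilon H$. If $M=0$, then
$$
\|\nabla f(0)\|^2\le F_0\le\varepsilon H\le(12\ell^2+2m)\varepsilon .
$$
Otherwise, smoothness gives
$$
\|\nabla f(x^{(n)})\|^2\le4L\big(f(x^{(n)})-f(x^{(n+1)})\big)-\tfrac12\|y^{(n)}\|^2+\|y^{(n)}-\nabla f(x^{(n)})\|^2 .
$$
Sum over $n<M$, apply Lemma B.2, and use $M\ge H/(24\ell^2+4m)$:
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4L\Delta_f}M+\frac{72F_0}H+72(\ell+1)\varepsilon\le C(\ell^2+m)\varepsilon .\qquad∎
$$

## C Lower Bound Analysis

In this appendix, $\varepsilon=\varepsilon_\star/2$ and $\rho=\sigma^2/(K\varepsilon)$. Thus $\varepsilon H_\rho(T)<\Lambda$.

### C.1 From the Clock to Uninformative Phases

Say that $I$ **$s$-resolves** $a$ if the realized reports satisfy
$$
\min_w\Big\{s^2\Big\|\sum_ow_oa_o-\bar a\Big\|^2+2\rho\|w\|^2\Big\}\le1 .
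$$
This event is preserved when $I$ grows or $s$ decreases. Let $\tilde s(I)\ge1$ be the supremum of those $s$ for which every population is $s$-resolved by $I$ with probability at least $1/2$. Let $\tilde H$ be the clock with price $1$ for single rounds and $\tilde s(I)+m$ for longer intervals.

The next lemma shows that rare events cannot be the reason why $H_\rho$ is small.

**Lemma C.1.** $\tilde H(T)\le23(1+m)H_\rho(T)$.

*Proof.* Suppose $\tilde H$ increases by $16(1+m)s$ over an interval $I$, where $s\ge1$. Fix $a$ and put $X=s^2r_{2\rho/s^2}(a;I)$.

Let $k\ge0$ satisfy $s_k:=s/2^k\ge1$. Starting at the left end of $I$, repeatedly skip $m$ rounds and then wait until $\tilde H$ has increased by more than $s_k+m$. By Lemma A.1, each repetition uses at most $s_k+2m+1\le2(1+m)s_k$ units and yields a subinterval with $\tilde s>s_k$. So $I$ contains $8\cdot2^k$ such subintervals.

Conditionally on the earlier ones, each $s_k$-resolves $a$ with probability at least $1/4$. If any of them does, then $X\le4^k$. Hence
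$$
\mathbb P(X>4^k)\le(3/4)^{8\cdot2^k}\le8^{-2^k}.
$$
This also holds when $s_k<1$, because $X\le s^2$. It follows that
$$
\mathbb EX\le1+\sum_{k\ge0}3\cdot4^k\,8^{-2^k}<2 .
$$
By Lemma A.2, $s^2\mathcal R_{2\rho/s^2}(I)\le2$, which gives $s_\rho(I)\ge s/\sqrt2$.

So the increase of $\tilde H$ over $I$ is at most $23(1+m)s_\rho(I)$. The same bound is trivial if the increase is below $16(1+m)$. Over a single round the increase is at most one. Sum over an optimal partition for $H_\rho(T)$. ∎

**Lemma C.2.** There are deterministic populations $a^1,\dots,a^J$ and numbers $s_1,\dots,s_J\ge1$, with $s_1=1$ and
$$
\sum_js_j\le C(1+m)H_\rho(T)\log T,
$$
such that the following holds with probability at least $3/4$. The rounds split into consecutive phases $I_1,\dots,I_J$, with $I_J$ empty, and each $I_j$ is empty, is a single round, or does not $s_j$-resolve $a^j$.

*Proof.* Call the pair $(a,s)=(0,1)$ trivial. Take an optimal partition for $\tilde H(T)$, and assign one trivial pair to each single round in it.

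For each longer piece $I$, put $s=2\tilde s(I)$. Choose a population $a$ that $I$ $s$-resolves with probability below $1/2$. Let $n=\lceil\log_{4/3}(4T)\rceil$. Assign to $I$ the following pattern, repeated $n$ times: the pair $(a,s)$, then $m+1$ trivial pairs.

Finally, add a trivial pair with an empty phase at each end of the whole list. The sum of the $s_j$ is at most $3n\tilde H(T)+2$, and Lemma C.1 gives the stated bound.

To define the phases in $I$, scan from the left until the current stretch first $s$-resolves $a$. The stretch without its last round is one phase. That last round and the next $m$ rounds, as far as they lie in $I$, are single-round phases. Then start a new stretch.

Given the history up to the end of a stretch, the rest of $I$ after the $m$ skipped rounds fails to $s$-resolve $a$ with probability at least $1/4$. So $n$ stretches are completed with probability at most $(3/4)^n\le1/(4T)$. If fewer are completed, the phases fit the assigned pattern after padding with empty phases. A union bound over the at most $T$ pieces finishes the proof. ∎

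### C.2 The Hard Instance

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, with mean $\bar e$. Define the concatenated vectors and scales
$$
b_{ij}=\big(1,\ 16s_j(a_i^j-\bar a^j),\ 32(e_i-\bar e)\big),\qquad u_j=\max_l\,s_l\,2^{-|j-l|}.
$$
The mean of $b_{ij}$ over $i$ is $(1,0,0)$, and $\|b_{ij}\|\le65s_j$. Also $u_j\ge s_j$, adjacent $u_j$ differ by a factor of at most two, and $\sum_ju_j\le3\sum_js_j$.

Let $Z_1,\dots,Z_J$ be independent matrices with $d$ rows and i.i.d. centered Gaussian entries of variance $1/d$. Put $v_j=Z_j(1,0,0)$. Let $\mathcal G$ be the event that
$$
0.9\le\|v_j\|\le1.1\quad\text{and}\quad\|Z_jb_{ij}\|\le130s_j\qquad\text{for all }i,j.
$$
Then $\mathbb P(\mathcal G)\to1$ as $d\to\infty$.

Fix a smooth function $\varphi$ with $\varphi=0$ on $(-\infty,\frac14]$, $\varphi=1$ on $[\frac12,\infty)$, and $0\le\varphi'\le6$. Let $\chi(y)=y/\sqrt{1+\|y\|^2}$. For $x=(x_1,\dots,x_J)\in(\mathbb R^d)^J$, put $\varphi_0=1$ and
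$$
\chi_j=\chi(x_j/u_j),\quad z_j=\langle v_j,\chi_j\rangle,\quad\varphi_j=\varphi(z_j),\quad\omega_j=\varphi_{j-1}\prod_{l=j}^J(1-\varphi_l).
$$
A sample $\xi=(\xi_1,\dots,\xi_J)$ has i.i.d. centered Gaussian coordinates of variance $\varsigma^2/d$, where $\varsigma^2=512K\rho$. Define
$$
\Psi_i(x;\xi)=\sum_{j=1}^Ju_j\Big[\frac{\|x_j/u_j\|^2}{200}-\varphi_{j-1}\big(2+\langle Z_jb_{ij},\chi_j\rangle\big)-\omega_j\langle\xi_j,\chi_j\rangle\Big].\tag{5}
$$
Let $\Psi_i(x)=\mathbb E_\xi\Psi_i(x;\xi)$. The average over clients is
$$
\Psi(x)=\sum_ju_j\Big[\frac{\|x_j/u_j\|^2}{200}-\varphi_{j-1}(2+z_j)\Big].
$$

**Lemma C.3.** On $\mathcal G$, for all large $d$:

1. Each $\Psi_i$ is $C_1$-smooth, for a universal constant $C_1$.
2. $\|\nabla\Psi_i(0)\|\le130$ and $\Psi(0)-\inf\Psi\le4\sum_ju_j$.
3. $\nabla\Psi_i(x;\xi)$ is unbiased and has variance at most $3\varsigma^2$.
4. If $z_J<1/2$, then $\|\nabla\Psi(x)\|\ge1/250$.

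*Proof.* (1) The map $\chi$ and its first two derivatives are bounded independently of $d$. The $j$-th summand of $\Psi_i$ involves only blocks $j-1$ and $j$. Its Hessian has norm at most $Cu_js_j/\min(u_{j-1},u_j)^2\le C$, where $u_0:=u_1$. Each block appears in at most two summands.

(2) At $x=0$, the only nonzero block of the gradient is $-Z_1b_{i1}$. Also $\Psi(0)\le0$ and $\Psi\ge-3.1\sum_ju_j$.

(3) The noise is linear in $\xi$, so it has mean zero. The $\omega_j$ are nonnegative and telescope to a sum of at most one. Since $\|\chi'\|\le1$, the variance is at most
$$
2\varsigma^2\sum_j\omega_j^2+\frac{2\varsigma^2}d\sum_ju_j^2\|\nabla\omega_j\|^2 .
$$
The last sum is bounded independently of $x$ and $d$.

(4) Let $j$ be the first index with $z_j<1/2$, so that $\varphi_{j-1}=1$. Write $y=x_j/u_j$, $q=\sqrt{1+\|y\|^2}$, $v=v_j$ and $z=z_j$. The $j$-th block of $\nabla\Psi$ is
$$
g=\frac y{100}-\frac\kappa q\big(I-\chi_j\chi_j^\top\big)v,\qquad\kappa=1+\frac{u_{j+1}}{u_j}\varphi'(z)(2+z_{j+1})\in[1,40],
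$$
with $\kappa=1$ if $j=J$. Thus
$$
\langle g,v\rangle=\frac{qz}{100}-\frac{\kappa(\|v\|^2-z^2)}q,\qquad\langle g,\chi_j\rangle=\frac{q-1/q}{100}-\frac{\kappa z}{q^3}.
$$
There are three cases.

- If $q>8$, then $\langle g,\chi_j\rangle\ge0.078-20/512>0.03$.
- If $q\le8$ and $|z|\le1/2$, then $\langle g,v\rangle\le0.04-0.56/8=-0.03$.
- If $z<-1/2$, then $\langle g,v\rangle\le-1/200$.

Since $\|\chi_j\|\le1$ and $\|v\|\le1.1$, each case gives $\|g\|\ge1/250$. ∎

### C.3 The Information Bound

**Lemma C.4.** Fix a participation sequence that splits as in Lemma C.2, and fix the algorithm's seed. With probability $1-o(1)$ as $d\to\infty$, the output satisfies $z_J<1/4$. The $o(1)$ term is uniform over algorithms, seeds and such sequences.

*Proof.* Treat the output as a query made in phase $J$. Consider a modified run in which queries in phase $j$ are answered using (5) with $\varphi_l$ replaced by zero for all $l\ge j$. If every query of each phase $j$ has $z_l<1/4$ for all $l\ge j$, then the modified run equals the true run. We show that this happens with probability $1-o(1)$.

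In phase $j$ of the modified run, $\omega_j=\varphi_{j-1}$ and $\omega_l=0$ for $l>j$. So an answer to client $i$ is determined by the query, by the matrices and sample blocks with indices below $j$, and by the vector
$$
Z_jb_{ij}+\xi_j .\tag{6}
$$
Draw all samples in advance, $K$ for each report. A query in phase $j$ is then a function of the variables with indices below $j$ and of a fixed collection $\mathcal Y$ of vectors (6), chosen as follows.

- If $I_j$ is empty, $\mathcal Y$ is empty.
- If $I_j$ is a single round, $\mathcal Y$ consists of the querying client's own $K$ vectors.
- Otherwise, $\mathcal Y$ consists of all vectors (6) of the phase.

The $d$ coordinates of $(v_j,\mathcal Y)$ are i.i.d. centered Gaussian vectors. Therefore $v_j=\hat v+v^\perp$, where $\hat v=\mathbb E[v_j\mid\mathcal Y]$ and $v^\perp$ is independent of $\mathcal Y$. Their coordinates have variances $(1-r)/d$ and $r/d$, where
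$$
r=\min_w\Big\{\Big\|(1,0,0)-\sum_{o=(i,t)}w_ob_{ij}\Big\|^2+\frac{\varsigma^2}K\|w\|^2\Big\}
$$
and $o$ ranges over the reports represented in $\mathcal Y$.

Put $\theta=\sum_ow_o$. If $I_j$ does not $s_j$-resolve $a^j$, the expression in braces is at least
$$
(1-\theta)^2+256\Big[s_j^2\Big\|\sum_ow_oa^j_o-\theta\bar a^j\Big\|^2+2\rho\|w\|^2\Big]\ge(1-\theta)^2+256\theta^2 .
$$
For $\theta\ne0$, the last step applies the failure to resolve to the weights $w/\theta$. For a single client, the third component of $b_{ij}$ gives the same bound, because $32^2(1-1/N)\ge256$. In all cases $r\ge256/257$.

Hence $\|\hat v\|\le1/8$ with probability $1-e^{-\Omega(d)}$. The query is independent of $v^\perp$ and of every $v_l$ with $l>j$. So each of $\langle v^\perp,\chi_j\rangle$ and $\langle v_l,\chi_l\rangle$ is at least $1/8$ with probability at most $e^{-d/128}$. A union bound over at most $NKT+1$ queries and $J$ blocks completes the proof. ∎

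**Proof of the lower bound in Theorem 4.1.** Set
$$
F_i(x;\xi)=\frac{C_1\gamma^2}L\,\Psi_i\Big(\frac{Lx}{C_1\gamma};\xi\Big),\qquad\gamma^2=\frac{c_0\,\varepsilon}{(1+m)\log T}.
$$
On $\mathcal G$, each $f_i$ is $L$-smooth. The gradient variance is at most $3\gamma^2\varsigma^2=1536\sigma^2\gamma^2/\varepsilon$. Moreover,
$$
L\Delta_f+F_0\le C\gamma^2\sum_ju_j\le Cc_0\,\varepsilon H_\rho(T).
$$
For a small universal $c_0$, the instance is therefore admissible.

Fix any algorithm. For large $d$, the events $\mathcal G$ and those of Lemmas C.2 and C.4 hold together with probability at least $1/2$. On them, Lemma C.3 gives $\|\nabla f(\hat x)\|\ge\gamma/250$. So some fixed choice of matrices in $\mathcal G$ has
$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\gamma^2}{2\cdot250^2}.
$$
Lemma C.4 conditions on the whole participation sequence, so the algorithm may know that sequence in advance. ∎

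## D Client Participation Patterns

### D.1 Proof of Theorem 4.2

*Upper bound on the risk.* Take a minimizing set $B$. Give weight zero to its clients, and weight $1/(N\pi_i(n_i+\lambda))$ to each report of $i\notin B$. For $i\notin B$,
$$
\mathbb E\bar w_i=\frac1N,\qquad\operatorname{Var}(\bar w_i)+\lambda\,\mathbb E\sum_tw_{(i,t)}^2=\frac{1-\pi_i}{N^2\pi_i}.
$$

Distinct totals $\bar w_i,\bar w_j$ have nonpositive covariance. Under (a) the covariance is zero. Under (b), $\bar w_i$ is a nondecreasing function of $n_i$. Its Doob martingale increment in round $t$ is therefore a nonnegative predictable multiple of the centered indicator of $i\in\mathcal S_t$. Summing the covariances of these increments proves the claim.

The entries of a covariance matrix have a nonnegative sum. So $\sum_{i,j}|\operatorname{Cov}(\bar w_i,\bar w_j)|\le2\sum_i\operatorname{Var}(\bar w_i)$. The estimator's bias has norm at most $|B|/N$. Hence $\mathcal R_\lambda\le2\Phi_\lambda$.

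*Lower bound on the risk.* Take orthonormal $e_0,\dots,e_N$ and numbers $\theta_i\in[0,1]$, and put $a_i=\theta_ie_0+e_i$. Since $a/\sqrt2$ is a population, $\mathcal R_\lambda\ge\frac12\mathbb E\,r_\lambda(a;I)$.

Write $\phi_i=n_i/(n_i+\lambda)$ and $N\bar w_i=\phi_i+\delta_i$, where $\delta_i=0$ if $n_i=0$. It is optimal to spread $\bar w_i$ equally over the client's reports. Then $N^2$ times the loss equals
$$
\sum_i(1-\phi_i)+\sum_{i:\,n_i>0}\frac{\delta_i^2}{\phi_i}+\Big(\sum_i\theta_i(\delta_i-1+\phi_i)\Big)^2 .
$$
Minimize over $\delta$, and apply Jensen's inequality to the jointly convex function $x^2/y$. This gives
$$
2N^2\mathcal R_\lambda\ge\sum_i(1-\pi_i)+\frac{\big(\sum_i\theta_i(1-\pi_i)\big)^2}{1+\sum_i\theta_i^2\pi_i}.\tag{7}
$$

Let $U=\{i:\pi_i<1/2\}$. Set $\theta_i=0$ outside $U$ and $\theta_i=\min\{1,1/(k\pi_i)\}$ on $U$, where the real number $k$ solves $\sum_i\theta_i=k$. Such a $k>0$ exists by continuity if $U$ is nonempty; otherwise take $k=0$. Then $\sum_i\theta_i^2\pi_i\le1$, so the last term of (7) is at least $k^2/8$.

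For $B=\{i:\theta_i=1\}$, we have $|B|\le k$ and $\sum_{i\in U\setminus B}1/\pi_i\le k^2$. Therefore
$$
N^2\Phi_\lambda\le2k^2+2\sum_i(1-\pi_i)\le32N^2\mathcal R_\lambda .
$$

*Passing to $\varepsilon_\star$.* Suppose two risks satisfy $\mathcal R\le A\mathcal R'$ with $A\ge1$. Their reaches then satisfy $s_{\rho/A}\ge s'_\rho/\sqrt A$. Hence $H_{\rho/A}\ge H'_\rho/\sqrt A$ and $\varepsilon_\star\le A\varepsilon_\star'$. Apply this to both comparisons. ∎

### D.2 Proof of Theorem 4.3

The upper bound uses a self-improvement argument. What one interval leaves unexplained is controlled by the polling risk of the tensor-squared population.

**Lemma D.1.** For i.i.d. rounds, $s_\rho(I)\ge c|I|/(\tau_{\rm col}+\rho\tau_{\rm var}/N)$.

*Proof.* Let $B$ consist of the $k$ clients with the smallest $p_i$. Put
$$
V=\frac1{N^2}\sum_{i\notin B}\frac1{p_i}\le\tau_{\rm var}\sum_{j>k}\frac1{j^2}\le\frac{2\tau_{\rm var}}{k+1}.
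$$
For $\lambda>0$, let $R_h$ be the supremum of $\mathbb E\,r_\lambda(a;I)$ over populations vanishing on $B$, where $|I|=h$.

Write $\Sigma_a=\frac1N\sum_ia_ia_i^\top$. Using the weights $1/(hNp_i)$ outside $B$ and the Cauchy–Schwarz inequality,
$$
\mathbb E\,r_\lambda(a;I)\le\frac1{hN^2}\sum_{i,j}\frac{p_{ij}}{p_ip_j}\langle a_i,a_j\rangle+\frac{\lambda V}h\le\frac{\tau_{\rm col}\|\Sigma_a\|_F+\lambda V}h.\tag{8}
$$
The same inequality gives $\tau_{\rm col}\ge\mathbb E\big(\sum_{i\in\mathcal S_t}1/(Np_i)\big)^2\ge1$.

Let $I,I'$ be consecutive intervals of length $h$. Sum over the reports of $I$ to define
$$
A=\sum_oa_oa_o^\top,\qquad\Pi=(\mathrm{Id}+A/\lambda)^{-1},\qquad\tilde a_i=\Pi^{1/2}a_i .
$$
The ridge regression formula is $r_\lambda(a;I)=\bar a^\top\Pi\bar a$. Applying it to $I\cup I'$ gives
$$
r_\lambda(a;I\cup I')=r_\lambda(\tilde a;I').\tag{9}
$$

Since $\sum_o\tilde a_o\tilde a_o^\top\preceq\lambda\,\mathrm{Id}$, all weights $w$ on $I$ satisfy
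$$
\Big\|\sum_ow_o\tilde a_o\tilde a_o^\top\Big\|_F^2\le\sum_ow_o^2\sum_{o'}\langle\tilde a_o,\tilde a_{o'}\rangle^2\le\lambda\|w\|^2 .
$$
As $\Pi\preceq\mathrm{Id}$, it follows that
$$
\|\Sigma_{\tilde a}\|_F\le\Big\|\Sigma_a-\sum_ow_oa_oa_o^\top\Big\|_F+\sqrt\lambda\,\|w\| .
$$
The matrices $a_ia_i^\top$ form a population that vanishes on $B$ and has mean $\Sigma_a$. Minimizing over $w$ and taking expectations gives $\mathbb E\|\Sigma_{\tilde a}\|_F\le\sqrt{2R_h}$.

The population $\tilde a$ is independent of the reports of $I'$. By (8) and (9),
$$
R_{2h}\le\frac{\tau_{\rm col}\sqrt{2R_h}+\lambda V}h .
$$
Put $U_h=\tau_{\rm col}^2/h^2+\lambda V/h$. We have $R_1\le1\le U_1$. If $R_h\le50U_h$, then $R_{2h}\le11U_h\le44U_{2h}$. So $R_h\le50U_h$ for powers of two, and $R_h\le200U_h$ for all $h$.

For a general population, ignoring $B$ shifts the mean by at most $k/N$. Lemma A.2 therefore gives
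$$
\mathcal R_\lambda(I)\le2(k/N)^2+400U_h .
$$
Letting $\lambda\downarrow0$ covers $\lambda=0$. With $k=\lfloor N/(2s)\rfloor$,
$$
s^2\mathcal R_{\rho/s^2}(I)\le\frac12+\frac{400s^2\tau_{\rm col}^2}{h^2}+\frac{1600\,s\rho\,\tau_{\rm var}}{Nh}.
$$
This is at most one for the stated value of $s$. If that value is below one, there is nothing to prove. ∎

**Lemma D.2.** The following hold for every law.

1. If each of $k$ disjoint sets of at least $g$ clients is entirely absent from $I$ with probability at least $1/2$, then $s_\rho(I)\le2N/(g\sqrt k)$.
2. If $\rho>0$ and some $k$ clients have an expected total of at most $\rho k^2/(4N^2)$ reports in $I$, then $s_\rho(I)\le2N/k$.
3. If $h>0$, $s\ge1$, and all intervals of length at most $h$ have reach at most $s$, then $H_\rho(T)\le s(1+2T/h)$.

*Proof.* (1) Give the sets orthonormal values and all other clients the value zero. Then $\mathcal R_\lambda\ge kg^2/(2N^2)$.

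(2) Give the $k$ clients a common unit vector and the others zero. If they make $n$ reports, then $r_\lambda=(k/N)^2\lambda/(\lambda+n)$. At $s=2N/k$ and $\lambda=\rho/s^2$, Jensen's inequality gives $s^2\mathcal R_\lambda\ge2$.

(3) Use intervals of length $\lfloor h\rfloor$, or single rounds if $h<1$. ∎

**Proof of Theorem 4.3.** Lemma D.1 and $\tau_{\rm col}\ge1$ give $H_\rho(T)\ge cT/(\tau_{\rm col}+\rho\tau_{\rm var}/N)$. Substitution into (3) proves the upper bound.

For the lower bound, apply parts 1 and 3 of Lemma D.2 to the $k$ rarest clients, with $g=1$ and $h=1/(2p_{(k)})$. Since $T\ge1/p_{(1)}$,
$$
H_\rho(T)\le\min\big\{T,\ 10TNp_{(k)}/\sqrt k\big\}\quad\text{for every }k.
$$
Also $\sum_ip_i^{-2}\le(1+\ln N)\max_kk/p_{(k)}^2$. These two facts give the term containing $\tau_{\rm ind}$.

If $\sigma>0$, take the $k$ that attains $\tau_{\rm var}$, and apply parts 2 and 3 with $h=\rho k/(4N^2p_{(k)})$. Then $H_\rho(T)\le2N+16TN/(\rho\tau_{\rm var})$, so
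$$
\varepsilon_\star\ge c\min\Big\{\frac\Lambda N,\ \sqrt{\frac{\tau_{\rm var}\Lambda\sigma^2}{NKT}}\Big\}.
$$
For $T\ge T_0$, the second entry is the minimum. ∎

### D.3 Proof of Corollary 4.4

All four patterns have $m=0$, so it suffices to evaluate $\varepsilon_\star$. Cases A and B follow directly from Theorem 4.3.

**Case D.** Here $p_i=S/N$. For $i\ne j$, the ratio $p_{ij}/(p_ip_j)$ is zero across groups and at most $G$ within a group. Hence $\tau_{\rm col}^2\le G+N/S^2$ and $\tau_{\rm var}=N/S$.

Theorem 4.3 now gives everything except the lower bound with coefficient $\sqrt G$. Each group is absent from an interval of length at most $G/2$ with probability at least $1/2$. Since $T\ge N/S\ge G$, Lemma D.2 gives $H_\rho(T)\le10T/\sqrt G$, as required.

**Case C.** Merge each $G$ consecutive rounds of an interval into one. The merged rounds are i.i.d., with $p_i=SG/N$ and nonpositive correlations. Lemma D.1 gives
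$$
s_\rho(I)\ge\frac{c|I|}{G+\sqrt N/S+\rho/S},
$$
which is trivial when $|I|<G$. This proves the upper bound.

The three lower-bound terms follow from Lemma D.2.

- An interval of length at most $G/2$ misses at least half of the clients. Hence $H_\rho(T)\le CT/G$.
- If $G\le N/(4S)$, an interval of length at most $N/(4S)$ misses each client with probability at least $1/2$. Hence $H_\rho(T)\le CTS/\sqrt N$. For larger $G$, this follows from the previous bound.
- An interval of length $h$ has $hS$ reports. Part 2 with $k=N$ gives $H_\rho(T)\le2+16TS/\rho$ when $\rho>0$.

Substituting these bounds into (3) completes the proof. ∎
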